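\documentclass[11pt,fleqn]{article}
\usepackage{amsmath,amssymb}

\begin{document}
\sloppy
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\proof}{\emph{Proof.}\ \ }
\newcommand{\qed}{~~$\Box$}
\newcommand{\eps}{\varepsilon}
\newcommand{\qap}{\mbox{\rm QAP}}
\newcommand{\HH}{{\cal H}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\Pf}{\mathrm{Pf}}

\title{{\bf Well-solvable 0-1 flow patterns of the QAP\\ with spare locations and site costs}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the quadratic assignment problem (QAP) in which one matrix is arbitrary and the other
describes a digraph on $k$ facilities. There may be more locations than facilities, and every
occupied location incurs a site cost. The digraph ranges over an arbitrary class, for which no
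closure property is assumed.

Under the non-uniform Exponential Time Hypothesis, we prove that a randomized pseudo-polynomial
algorithm can only exist if the class has bounded treewidth and if every member, after deletion
of $O(1)$ vertices, consists of isolated vertices, a matching, and further components with
$O(\log k)$ vertices in total. We give such an algorithm whenever, in addition, the matching has
$O(\log k)$ edges or the further components have $O(1)$ vertices. Hence the logarithmic bound is
best possible. We also show that the problem is W[1]-hard with parameter $k$ for every
recursively enumerable class of unbounded treewidth.
\end{abstract}

\section{Introduction}
In the \emph{Quadratic Assignment Problem} (QAP) of Koopmans and Beckmann, two $n\times n$
matrices $A=(a_{pq})$ and $B=(b_{ij})$ are given, and one seeks a permutation $\pi$ that minimizes
\begin{equation}
\label{eq:qap}
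\qap(A,B,\pi) ~=~ \sum_{i=1}^n\sum_{j=1}^n a_{\pi(i)\pi(j)}\,b_{ij}.
\end{equation}
The book \cite{Cela} surveys the problem and its well-solvable cases. Following Bookhold
\cite{Bo}, an instance is \emph{linearizable} if (\ref{eq:qap}) coincides with the objective
function of a linear assignment problem. \c{C}ela, Deineko \& Woeginger \cite{CDW} fix $B$ as the
adjacency matrix of a transitive tournament or of a directed cycle, and they determine all
matrices $A$ that make the instance linearizable. We turn the question around and ask which
digraphs make the problem easy for \emph{every} matrix $A$, by linearization or by any other method.

Let $H$ be a loopless digraph on the vertices $1,\ldots,k$, called the \emph{pattern}. For
$n\ge k$ we set
\begin{equation}
\label{eq:B}
b_{ij} ~=~ \left\{
\begin{array}{cl}
1 &\mbox{\quad if $ij$ is an arc of $H$, or if $i=j\le k$}\\[0.5ex]
0 &\mbox{\quad otherwise.}
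\end{array}\right.
\end{equation}
Thus $k$ facilities are placed on $k$ out of $n$ locations. Occupying location $p$ costs $a_{pp}$,
and an arc that runs from $p$ to $q$ costs $a_{pq}$. There are no individual costs for
facility-location pairs. For a class $\HH$ of patterns, the problem $\qap(\HH)$ takes as input
a pattern $H\in\HH$, a number $n\ge k$, and an integer matrix $A$ with entries of absolute value
at most $W$. We call $\HH$ \emph{well-solvable} if a randomized algorithm solves $\qap(\HH)$
with bounded error in time polynomial in $n$ and $W$.

Three sources of well-solvable classes are known. If $H$ has no arcs, then all instances are
linearizable. If $H$ is a matching, then matching algorithms apply. If $H$ has bounded
treewidth, then color-coding \cite{AYZ} takes time $2^{O(k)}n^{O(1)}$, and hence can deal with
a logarithmic number of facilities. Moreover, a bounded number of exceptional facilities can
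always be placed by enumeration.

The closest earlier hardness results restrict the class $\HH$. Papadimitriou \& Yannakakis
\cite{PY} treat spanning trees. They prove NP-hardness if at least $k^{\eps}$ vertices have to be
deleted in order to leave a matching. Jansen \& Marx \cite{JM} prove a dichotomy for unweighted
subgraph isomorphism over classes that are closed under induced subgraphs. This closure allows
them to discard most of the pattern. For a general class the whole pattern has to be placed,
and nothing tells an individual facility where to go. Indeed, Grohe's conjecture \cite{Grohe}
that unweighted subgraph isomorphism is W[1]-hard for all classes of unbounded treewidth required
separate papers already for bicliques \cite{Lin} and for grids \cite{CGL}. General classes
are understood for the counting problem \cite{CM}, where even matchings are hard.

\paragraph{Results of this paper.}
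We consider arbitrary classes of digraphs in the model (\ref{eq:B}). For a digraph $G$, let $r(G)$
be the number of vertices that lie in components with at least three vertices, and let $m(G)$ be
the number of components with exactly two vertices. We call a class $\HH$ \emph{thin} if there is
a constant $c$ such that every $H\in\HH$ has treewidth at most $c$ and has a vertex set $Z$ with
\begin{equation}
\label{eq:thin}
|Z|\le c \mbox{\qquad and\qquad} r(H-Z)\le c\log k.
\end{equation}
\begin{itemize}
\item
Under the non-uniform Exponential Time Hypothesis (ETH), \emph{every well-solvable class is thin}
(Theorem~\ref{th:main}). In other words, every well-solvable class is assembled from the known
ingredients listed above.
\item
A thin class is well-solvable if the sets $Z$ can be chosen with $m(H-Z)=O(\log k)$ or with
$r(H-Z)=O(1)$ (Theorem~\ref{th:alg}). So the logarithm in (\ref{eq:thin}) is the exact threshold.
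\item
For every recursively enumerable class of unbounded treewidth, $\qap(\HH)$ is W[1]-hard with
parameter $k$ (Theorem~\ref{th:tw}). This proves the version of Grohe's conjecture in which
the host carries polynomially bounded vertex and edge weights. For bounded treewidth the problem
is fixed-parameter tractable \cite{PV,AYZ}.
\end{itemize}

Our hardness proofs use both the spare locations and the site costs. They therefore cover neither
the case $n=k$ nor the unweighted conjecture. Furthermore, we do not classify those thin classes
in which a superlogarithmic matching occurs together with an unbounded value $r(H-Z)$.
Proposition~\ref{pr:mixed} shows that some of them are hard under the same hypothesis.

\paragraph{Organization of the paper.}
Section~\ref{sec:patterns} analyzes the classes that are not thin. Section~\ref{sec:tests} explains
how constraints are expressed through matrix $A$. Sections~\ref{sec:large} and~\ref{sec:small} prove
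hardness for large and for small treewidth, respectively. Section~\ref{sec:alg} contains the
algorithm and its consequences, and Section~\ref{sec:conclusion} lists open questions.

\section{The central pattern classes}
\label{sec:patterns}
Patterns have $k\ge2$ vertices. Opposite arcs are allowed, so that undirected graphs are included.
The terms neighbor, degree, connected, path, cycle and treewidth refer to the underlying simple
graph. The \emph{valency} $\val(v)$ is the number of arcs incident with $v$, and $H_\Delta$ is the
subdigraph induced by the vertices of valency at most $\Delta$. Logarithms are binary, and
throughout $L=\lceil\log k\rceil$.

The first lemma is a simple relative of the results on spanning trees with many leaves \cite{KW}.
\begin{lemma}
\label{le:leaves}
Let $G$ be a connected graph with $s\ge3$ vertices, of which at most $s/1000$ are marked. Then $G$
has a spanning tree with more than $s/1000$ leaves, or it contains at least $s/38$ disjoint paths,
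each formed by $19$ unmarked vertices of degree two.
\end{lemma}
\proof
Let $T$ be a spanning tree with the maximum number $\lambda$ of leaves, and assume
$\lambda\le s/1000$. At most $2\lambda$ vertices have $T$-degree different from two, and their
$T$-degrees sum to at most $4\lambda$. Call $v$ \emph{plain} if all vertices within $T$-distance
two of $v$ have $T$-degree two. At most $10\lambda$ vertices are not plain.

Suppose that a plain vertex $v$ lies on an edge $vu\notin T$, and let the $T$-path from $v$ to $u$
begin with $v,w,w'$. Replace $ww'$ by $vu$. Then $w$ becomes a leaf. If $w'=u$, no leaf is lost.
Otherwise $w'$ becomes a leaf as well, and only $u$ can cease to be one. This contradicts the
choice of $T$. Hence plain vertices have degree two in $G$.

Now delete from $T$ the $\mu$ marked vertices and all vertices that are not plain. This removes
at most $10\lambda+\mu$ vertices and leaves at most $4\lambda+2(10\lambda+\mu)$ paths. Cutting
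them into paths with $19$ vertices wastes at most $18$ vertices per path. At least
$s-442\lambda-37\mu\ge s/2$ vertices remain.
\qed

\bigskip
Given a vertex set $Z$ of $H$, a \emph{piece} is a connected set $C$ of at least three vertices
outside $Z$. Its \emph{weight} is $\min\{|C|,L\}$. A \emph{boundary vertex} of the piece is a
vertex of $C$ with a neighbor outside $C\cup Z$. The proof of the next lemma uses the decomposition
idea behind protrusions \cite{Meta}.

\begin{lemma}
\label{le:pieces}
Let $\HH$ be a class of treewidth at most $t$ that is not thin. Then there is a constant $c$ with
the following property. For every integer $\gamma$, some $H\in\HH$ with $L\ge\gamma$ contains a
set $Z$ with $|Z|\le c$ and disjoint pieces of total weight at least $\gamma L$. Each of these
pieces either has no boundary vertex, or has at least $L$ vertices and at most $c$ boundary vertices.
\end{lemma}
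\proof
For every $h$ choose a pattern $H^h\in\HH$ with $r(H^h-Z)>h\log k$ for all $Z$ with $|Z|\le h$.
Its number $k$ of vertices tends to infinity with $h$. Fix a tree decomposition of width at most $t$.
For a connected set of $L$ vertices, the nodes whose bags meet the set form a subtree. Let $q_h$
be the maximum number of pairwise disjoint subtrees of this form.

First assume $q_h\le q$ for infinitely many $h$. For subtrees of a tree, the packing number equals
the transversal number. Hence the union $Z$ of at most $q$ bags meets all connected sets of $L$
vertices. All components of $H^h-Z$ then have fewer than $L$ vertices. For $h\ge(t+1)q$, those
with at least three vertices are pieces without boundary of total weight more than $h\log k$.
So $c=(t+1)q$ works.

Otherwise $q_h$ tends to infinity. Take connected sets $S_1,\ldots,S_{q_h}$ of size $L$ with disjoint
subtrees, and extend these subtrees to a partition of the decomposition tree into $q_h$ connected
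parts. At least half of the parts are adjacent to at most two other parts. For such a part $i$,
consider the subgraph induced by the vertices that occur only in bags of this part, and let $D_i$
be its component containing $S_i$. Let $Y_i$ be the set of neighbors of $D_i$ outside $D_i$.
Every vertex of $Y_i$ occurs both inside and outside part $i$. Hence it lies in no set $D_{i'}$,
and it lies in one of the at most two bags next to part $i$. In particular $|Y_i|\le2t+2$.

By the sunflower lemma, for large $h$ there are $\gamma$ indices $i$ whose sets $Y_i$ pairwise
intersect in the same set $Z$. The sets $D_i\cup(Y_i\setminus Z)$ are disjoint pieces with at
least $L$ vertices, and their boundary vertices lie in $Y_i$. So $c=2t+2$ works.
\qed

\section{Encodings in the QAP}
\label{sec:tests}
A \emph{placement} maps the vertices of $H$ injectively to the locations. We set $y_p=1$ if location
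$p$ is occupied, and $x_{pq}=1$ if an arc runs from $p$ to $q$; otherwise these values are $0$.
The ordered pairs $pq$ with $p\ne q$ are called \emph{cells}. The objective value equals
$\sum_p a_{pp}y_p+\sum_{p\ne q}a_{pq}x_{pq}$.

A \emph{test} is an affine function of $x$ and $y$ with integer coefficients. A placement
\emph{passes} the test if the function takes the value $0$.

\begin{lemma}
\label{le:tests}
Let $g_1,g_2,g_3$ be tests, each of which is non-negative on the placements that pass the earlier
ones. Let $S$ be the sum of the absolute values of all their coefficients. Then a single QAP
instance with $W=O(S^3)$ decides whether some placement passes all three tests.
\end{lemma}
\proof
The function $(S+1)^2g_1+(S+1)g_2+g_3$ vanishes if all tests are passed, and otherwise it is positive.
Up to its constant term, it is a QAP objective function.
\qed

\bigskip
Tests that are non-negative on all placements may be added up into a single test $g_1$. The
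functions $y_p$, $1-y_p$, $x_{pq}$, $1-x_{pq}$, $y_p-x_{pq}$ and $y_q-x_{pq}$ are of this kind.
Hence $g_1$ can require or forbid locations and cells, and it can impose equations $x_{pq}=y_p$
and $x_{pq}=y_q$.

A \emph{private copy} of a connected vertex set $C$ consists of one new location for every vertex of
$C$, together with the equations $y_p=x_{pq}=y_q$ for the cells that correspond to the arcs of a
fixed spanning tree of $C$. Under these equations the copy is either empty or fully occupied. In the
latter case we call it \emph{active}. Note that this says nothing about which facilities occupy it.

Next let $\val_p=\sum_q(x_{pq}+x_{qp})$, and choose integers $d_p$. Every placement satisfies
\begin{equation}
\label{eq:val}
\sum_p(\val_p-d_py_p)^2 ~=~ \sum_{v=1}^k\val(v)^2-2\sum_pd_p\val_p+\sum_pd_p^2y_p.
\end{equation}
The right hand side is a non-negative test. Hence $g_1$ can also demand that every occupied
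location $p$ has the \emph{prescribed valency} $d_p$.

A \emph{sandwich question} for a digraph $G$ specifies as many locations as $G$ has vertices,
and it declares some cells required and some cells forbidden. It asks for a placement of $G$
that uses all required cells and no forbidden one.

\begin{lemma}
\label{le:sandwich}
Every sandwich question for $H_\Delta$ is expressed by one non-negative test for $H$ on $k$ locations,
with coefficients polynomially bounded in $k$.
\end{lemma}
\proof
Add a set $P$ of new locations, one for every vertex of valency above $\Delta$. The test
$\sum_{\val(v)>\Delta}\val(v)-\sum_{p\in P}\val_p$ is non-negative, and it is passed exactly if
these vertices occupy $P$. The old locations then carry an arbitrary placement of $H_\Delta$.
Add the tests for the required and the forbidden cells.
\qed

\bigskip
We use the ETH \cite{IPZ} in the following \emph{non-uniform} form: there is a $\delta>0$ such that
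for all sufficiently large $N$, Boolean circuits that decide the satisfiability of 3-CNF formulas
with $N$ clauses have size at least $2^{\delta N}$. This form suits arbitrary classes $\HH$, which
may be undecidable and may contain patterns of very few sizes.

A pattern $H$ \emph{simulates $N$ clauses at cost $s$} if a circuit of size at most $s$ turns every
3-CNF formula with $N$ clauses into a threshold and a QAP instance with pattern $H$ and $n,W\le s$,
such that the optimum is at most the threshold exactly for the satisfiable formulas.

\begin{lemma}
\label{le:eth}
Assume the non-uniform ETH. If for every $\eps>0$ some $H\in\HH$ simulates some number $N\ge1/\eps$
of clauses at cost $2^{\eps N}$, then $\HH$ is not well-solvable.
\end{lemma}
\proof
A randomized polynomial time algorithm yields circuits of polynomial size \cite{Ad}. Composition
gives circuits of size $2^{O(\eps N)}$ for satisfiability, with a hidden constant independent of $\eps$.
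\qed

\bigskip
We close this section with two standard problems. In the \emph{grid problem} of Marx \cite{Marx},
we are given sets $O_{ab}$ of ordered pairs for $1\le a,b\le j$. We have to choose one pair from
every set so that all choices with the same $a$ agree in the first entry, and all choices with the
same $b$ agree in the second entry. In the \emph{list problem}, we are given $\ell$ lists, each with
at most three two-element subsets of a ground set of size $6\ell$. We have to choose pairwise disjoint
subsets, one from every list. Here and later, instances with an empty set of choices are trivially
negative and are tacitly excluded.

\begin{lemma}
\label{le:source}
(Folklore)~ A 3-CNF formula with $N$ clauses reduces, for every $j$, to a grid problem with
$|O_{ab}|\le64^{\lceil N/j\rceil}$. It also reduces to a list problem with $\ell=7N$.
\end{lemma}
\proof
Split the clauses into $j$ groups of at most $\lceil N/j\rceil$ clauses. Let $O_{ab}$ consist of the
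pairs of satisfying assignments of groups $a$ and $b$ that agree on their common variables.
This gives the first reduction.

For the second, replace the occurrences of every variable by new variables, and link these by a
cycle of implications \cite{Tovey}. There are now $3N$ variables and $4N$ clauses, and every literal
occurs at most twice. The list of a clause contains the singletons of its literal occurrences. The
list of a variable contains the set of its positive and the set of its negative occurrences; the
chosen set consists of the false ones. Pad all sets and the ground set with new elements.
\qed

\section{The QAP on patterns of large treewidth}
\label{sec:large}
The difficulty with a grid minor is that a placement may use one part of a construction twice and
another part not at all. We exclude this by the uniqueness of binary expansions.

\begin{lemma}
\label{le:powers}
For every $j$, every pattern of sufficiently large treewidth contains disjoint connected sets $C_{ab}$
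with $1\le a,b\le j$, whose sizes are pairwise distinct powers of two, and such that $C_{ab}$ and
$C_{a'b'}$ are joined by an arc whenever $|a-a'|+|b-b'|=1$.
\end{lemma}
\proof
Let $R=2j^22^{j^2}$. By Robertson \& Seymour \cite{RS}, sufficiently large treewidth forces a
$jR\times jR$ grid minor. Divide its rows and its columns into bands of $R$ consecutive ones. Let
$G_{ab}$ be the union of the branch sets in row band $a$ and column band $b$. Choose one row from
every row band and one column from every column band uniformly at random. Let $K_{ab}\subseteq G_{ab}$
be the union of those branch sets that lie on the chosen row or the chosen column. The sets $K_{ab}$
are connected and have the desired adjacencies.

The expected value of $\sum_{a,b}|K_{ab}|/|G_{ab}|$ is at most $2j^2/R$. So for some choice we have
$|G_{ab}|\ge2^{j^2}|K_{ab}|$ for all $a,b$. Every interval $[\,|K_{ab}|,|G_{ab}|\,]$ then contains at
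least $j^2$ powers of two, and we select distinct ones. Since $G_{ab}$ is connected, we can grow
$K_{ab}$ inside it, one vertex at a time, into a connected set of the selected size.
\qed

\begin{theorem}
\label{th:tw}
Let $\HH$ have unbounded treewidth. Under the non-uniform ETH, $\HH$ is not well-solvable.
If $\HH$ is recursively enumerable, then $\qap(\HH)$ is W[1]-hard with parameter $k$, even for
polynomially bounded entries.
\end{theorem}
\proof
Consider a $j\times j$ grid problem and a pattern $H\in\HH$ with the sets of Lemma~\ref{le:powers}.
For every pair in $O_{ab}$ we create a private copy of $C_{ab}$. We add $k-\sum_{a,b}|C_{ab}|$ further
locations, which are required to be occupied. These conditions form the test $g_1$.

Let a placement pass $g_1$, and let $n_{ab}$ be the number of active copies of $C_{ab}$. This number
is a sum of variables $y_p$, one from each copy. As exactly $k$ locations are occupied, we have
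\begin{equation}
\label{eq:binary}
\sum_{a,b}n_{ab}\,|C_{ab}| ~=~ \sum_{a,b}|C_{ab}|.
\end{equation}
The left hand side is a sum of $\sum n_{ab}$ powers of two. Repeatedly merging two equal terms turns
it into the binary expansion on the right, which has $j^2$ terms. Hence the test
$g_2=\sum_{a,b}n_{ab}-j^2$ is non-negative, and it is passed only if all $n_{ab}$ equal~$1$.

For each of the $2j(j-1)$ edges of the $j\times j$ grid, fix an arc of $H$ between the two
corresponding sets. For every two copies of these sets whose pairs agree in the relevant entry,
mark the cell that corresponds to this arc. Let $g_3$ be $2j(j-1)$ minus the sum of $x_{pq}$ over all
marked cells. If $g_1$ and $g_2$ are passed, every grid edge contributes at most $1$ to this sum.
Hence $g_3\ge0$, and $g_3=0$ implies that the active copies solve the grid problem. Conversely, given
a solution, place every set $C_{ab}$ on the copy of its chosen pair and the remaining vertices on the
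further locations. This placement passes all three tests.

Lemma~\ref{le:tests} now yields an equivalent QAP instance of size polynomial in $k$ and
$\max|O_{ab}|$. By Lemma~\ref{le:source}, $H$ simulates $N$ clauses at cost $(kN2^{N/j})^{O(1)}$, where
the exponent is absolute. We first choose $j$ large and then $N$ large, and apply Lemma~\ref{le:eth}.

For the second statement, a graph has a clique of size $j$ exactly if the following grid problem is
solvable: $O_{aa}$ contains all pairs $(v,v)$, and $O_{ab}$ with $a\ne b$ contains all pairs of
adjacent vertices. A suitable pattern is found by enumerating $\HH$, so that $k$ is a computable
function of $j$.
\qed

\section{The QAP on patterns of small treewidth}
\label{sec:small}
We give three reductions: for many small components, for many paths of vertices of degree two, and
for spanning trees with many leaves. It is essential that each of them uses only a linear amount of
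structure. In all three lemmas, the simulation has cost $(kN)^{O(1)}$ with an absolute exponent.

The absorbers in the first reduction are modeled on the gadgets of Kirkpatrick \& Hell \cite{KH}.
\begin{lemma}
\label{le:components}
If $H_\Delta$ has at least $7(f+6)N$ components isomorphic to the same digraph $F$ with $f\ge3$
vertices, then $H$ simulates $N$ clauses.
\end{lemma}
\proof
We express a list problem with $\ell=7N$ as a sandwich question for $H_\Delta$. Fix a vertex $v$ for
which $F-v$ is connected. An \emph{absorber} is a set of $f-1$ locations on which the arcs of $F-v$
are required. We create $f-2$ absorbers for every list and one for every ground element, which makes
$a=(f+4)\ell$ in total.

For each of the $b\le3\ell$ entries of the lists we create a \emph{block} of $f$ locations. Two of
them are \emph{candidates} for the absorbers of the two elements of the entry, and the other $f-2$ are
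candidates for the $f-2$ absorbers of its list, each location for exactly one absorber. We also
create $4\ell$ extra locations, which are candidates for all absorbers of ground elements. Apart from
the required cells, we only permit the cells inside a block and the cells between an absorber and its
candidates. So far there are $(a+b-\ell)f$ locations, and $a+b-\ell\le(f+6)\ell$. We set aside
$a+b-\ell$ components isomorphic to $F$. The rest of $H_\Delta$ is copied to further locations, with its
arcs required and all other incident cells forbidden.

In a feasible placement, all components on the former locations are isomorphic to $F$. Hence the
component of an absorber contains exactly one more location, which is one of its candidates; we call
this location absorbed. If a block location is not absorbed, then its component stays inside the block
and thus fills it. So every block is absorbed entirely or not at all. Every list has an absorbed block,
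and the corresponding subsets are disjoint, since every ground element has only one absorber.

Conversely, given a solution of the list problem, we let the chosen blocks be absorbed. The remaining
$4\ell$ absorbers take the extra locations, and every other block carries a copy of~$F$.
\qed

\bigskip
The second reduction is in the spirit of Papadimitriou's hardness proof for 2-factors without short
cycles; see \cite{CP}.
\begin{lemma}
\label{le:paths}
If $H_\Delta$ contains $45N$ disjoint paths $v_0,\ldots,v_{18}$ whose inner vertices have degree two in
$H_\Delta$, then $H$ simulates $N$ clauses.
\end{lemma}
\proof
We first turn the formula into a graph $\Gamma$. A variable with $h$ occurrences gets a cycle whose
edges are numbered $0,\ldots,6h-1$ and colored alternately true and false. For occurrence
$i=0,\ldots,h-1$, we mark that one of the edges $6i$ and $6i+1$ whose color falsifies the literal.
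For every clause, three new vertices link its three marked edges into a cycle of length nine.
Every vertex of a variable cycle that is not on a marked edge receives a pendant path with two new
vertices. The far ends of these paths are called \emph{open}, and all other vertices are
\emph{closed}. The graph $\Gamma$ has $45N$ vertices.

Consider a subgraph of $\Gamma$ in which all closed vertices have degree two. It contains all edges
outside the variable cycles, and exactly one color class of every variable cycle. Such subgraphs hence
correspond to truth assignments. A falsified clause yields a cycle of length nine. For a satisfying
assignment, the subgraph consists of paths with open ends and with at most $3+9+3=15$ vertices.

Now we pose a sandwich question whose locations are the vertices of $H_\Delta$. Let $U$ be the set of
inner vertices of the given paths. Every cell with an end outside $U$ is required if it is an arc of
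$H_\Delta$, and forbidden otherwise. We identify the vertices of $\Gamma$ with distinct locations among
the vertices $v_2,\ldots,v_{16}$ of the paths. At closed vertices we forbid all cells that do not lie
on edges of $\Gamma$.

In a feasible placement, the locations outside $U$ keep their degrees. As the multiset of degrees is
that of $H_\Delta$, all locations in $U$ have degree two. No cycle of length nine in $H_\Delta$ meets
$U$, so all these cycles are still present. As their number is invariant, no further one exists.
Hence the placement defines a satisfying assignment.

Conversely, a satisfying assignment yields at most $45N$ paths in $\Gamma$. We reserve one of the given
paths for each of them, and place a stretch of its vertices $v_2,\ldots,v_{16}$ along it. The remaining
vertices of the form $v_2,\ldots,v_{16}$ are placed arbitrarily on the remaining locations of this
form, and all other vertices stay where they are. This placement is feasible.
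\qed

\bigskip
A \emph{port system} in $H$ consists of pairwise disjoint vertex sets $Z$, $K_1,\ldots,K_M$ and
$P_1,\ldots,P_M$ with the following properties.
\begin{itemize}
\itemsep=0.0ex
\item Every set $K_i$ is connected, and every set $P_i$ has at least three vertices, called \emph{ports}.
\item Every port in $P_i$ has a neighbor in $K_i$, and it has no neighbor outside $K_i\cup Z$.
\item All ports of the system have the same valency $d$ and the same arcs to and from $Z$.
\end{itemize}
The \emph{capacity} of the system is $\sum_i\min\{\lfloor(|P_i|-1)/2\rfloor,L\}$. The third reduction
exploits gaps in the admissible degrees, as in the general factor problem of Lov\'asz \cite{Lov}.

\begin{lemma}
\label{le:ports}
If $H$ has a port system of capacity at least $7N$, then $H$ simulates $N$ clauses.
\end{lemma}
\proof
Consider a list problem with $\ell=7N$. We distribute the lists so that index $i$ receives
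$\ell_i\le\min\{(|P_i|-1)/2,L\}$ of them, and we shrink $P_i$ to exactly $2\ell_i+1$ ports. An
\emph{option} for $i$ is a choice of pairwise disjoint subsets, one from each of its lists. There
are at most $3^L\le3k^2$ options for $i$.

Every vertex outside the sets $K_i$ and $P_i$ gets its own location, which is required to be occupied.
Every ground element gets a \emph{shared} location. Every index $i$ gets one further shared location
$q_i$, which is required to be occupied. Every option for $i$ gets a private copy of $K_i$. The option
\emph{uses} $q_i$ and the locations of its $2\ell_i$ elements, and we fix a bijection from $P_i$ to
these locations. We impose the following conditions, which together form one non-negative test.
\begin{itemize}
\itemsep=0.0ex
\item[(i)] By (\ref{eq:val}), shared locations have prescribed valency $d$. Every other location has as
prescribed valency the valency of the vertex that it represents.
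\item[(ii)] For every option for $i$ and every arc between $K_i$ and $P_i$, the variable of the
corresponding cell equals $y_p$, where $p$ is the private end of the cell.
\item[(iii)] For every shared location $q$ and each of the $e$ arcs between a port and $Z$, the variable
of the corresponding cell at $q$ equals $y_q$.
\item[(iv)] All other cells at shared locations are forbidden.
\end{itemize}
Let a placement pass the test, and let $u_q$ be the number of options that use the shared location
$q$ and whose copy is active. Then
\begin{equation}
\label{eq:ports}
d\,y_q ~=~ \val_q ~=~ e\,y_q+(d-e)\,u_q.
\end{equation}
Since $d>e$, we get $u_q=y_q$. So every index has exactly one active option, and no ground element is
used twice. This solves the list problem.

Conversely, a solution selects one option for every $i$. We place $K_i$ on the copy of this option,
$P_i$ on the shared locations that it uses, and every other vertex on its own location. By the definition
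of a port system, conditions (i)--(iv) hold.
\qed

\begin{theorem}
\label{th:main}
Under the non-uniform ETH, every well-solvable class of patterns is thin.
\end{theorem}
\proof
Let $\HH$ be a class that is not thin. By Theorem~\ref{th:tw} we may assume that its treewidth is at most
some $t\ge1$. Take $c$ from Lemma~\ref{le:pieces}, and define the constants
\[
\kappa=(8000t+2c+1)\,4^c, \qquad \beta=\frac{1}{4000(t+1)\kappa},
\]
\[
s_0=\max\{4000c,\,3/\beta\}, \qquad \Delta=2(s_0+c).
\]
For a large integer $\gamma\ge s_0$, take the pattern $H$, the set $Z$ and the pieces from
Lemma~\ref{le:pieces}. We show that $H$ simulates $N=\Omega(\gamma L)$ clauses, where the hidden constant
only depends on $t$ and $c$. Call a vertex \emph{spoiled} if it has a neighbor in $Z$ of valency at most
$\Delta$. There are at most $c\Delta$ spoiled vertices.

A piece with $s$ vertices is \emph{small} if $s<s_0$. It is \emph{leafy} if $s\ge s_0$ and it has a
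spanning tree with more than $s/1000$ leaves. All other pieces are \emph{path-like}. One of the three
sorts has total weight at least $\gamma L/3$.

Suppose that these are the small pieces. Then there are $\Omega(\gamma L)$ of them. Since
$s_0\le L$, they have no boundary vertices, and hence all their vertices have valency at most $\Delta$.
A small piece without spoiled vertices is therefore a component of $H_\Delta$. The number of isomorphism
types is bounded, so Lemma~\ref{le:components} applies.

Suppose that these are the path-like pieces. We apply Lemma~\ref{le:leaves} to each of them, with the
boundary vertices marked. This gives $\Omega(\gamma L)$ disjoint paths with $19$ vertices, all of valency
at most $2(2+c)\le\Delta$. We discard the paths that contain a spoiled vertex. In the other paths, the
inner vertices have degree two in $H_\Delta$, and Lemma~\ref{le:paths} applies.

Finally suppose that these are the leafy pieces. A leafy piece $C_i$ with $s$ vertices induces at most
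$ts$ edges, so at most $s/2000$ of its vertices have more than $4000t$ neighbors in $C_i$. We disregard
these vertices and the at most $s/4000$ boundary vertices. At least $s/4000$ leaves of the spanning
tree remain. According to their valency and their arcs to and from $Z$, they fall into at most $\kappa$
kinds. As $H$ is $(t+1)$-colorable, there is an independent set $P_i$ of at least $\beta s\ge3$ such
leaves of one kind. The set $K_i=C_i\setminus P_i$ is connected. We keep the pieces whose kind has the
largest total weight. They form a port system of capacity at least $\beta\gamma L/(12\kappa)$, and
Lemma~\ref{le:ports} applies.

As $\gamma$ tends to infinity, so does $N/\log k$. The cost $(kN)^{O(1)}$ hence is $2^{o(N)}$, and
by Lemma~\ref{le:eth} the class $\HH$ is not well-solvable.
\qed

\section{The QAP on thin classes}
\label{sec:alg}
Our algorithm combines the algebraic approach to exact matching \cite{MVV} with computations in an
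exterior algebra, as used in \cite{BDH,EKW}.

\begin{theorem}
\label{th:alg}
Fix $c$. Let $H$ have treewidth at most $c$, let $|Z|\le c$, and write $r=r(H-Z)$ and $m=m(H-Z)$.
A randomized algorithm solves the QAP with pattern $H$ in time polynomial in $n$, $W$ and
\[ D ~=~ \sum_{i=0}^r\binom{r+2m}{i} ~\le~ \min\{2^{r+2m},\,(k+1)^r\}. \]
\end{theorem}
\proof
Adding a constant to all entries of $A$ does not change the optimal placements, so let $A$ be
non-negative. We try all placements of $Z$ and remove the occupied locations; $n'$ locations remain.
The arcs at $Z$ now contribute linear costs. Let $R$ be the set of the $r$ vertices in the larger
components of $H-Z$, and let $\rho=r+2m$. The isolated vertices of $H-Z$, together with $n-k$ dummy
vertices of cost zero, are called \emph{singles}; there are $n'-\rho$ of them. The components with two
vertices fall into a bounded number of types $\theta$, according to their inner arcs and their arcs to
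and from $Z$. Let $m_\theta$ be the number of components of type $\theta$, and let $c_\theta(p,q)$ be the
least cost of placing one of them on $\{p,q\}$.

A \emph{configuration} covers all locations by a placement of $R$, a placement of the singles, and
$m$ disjoint pairs of locations labeled by types. We introduce an indeterminate $\xi_{vp}$ for every
vertex-location pair and $\xi_{\theta pq}$ for every labeled pair. A configuration has as its monomial
the product of its indeterminates, times one factor $u_\theta$ for every pair labeled $\theta$, times $z$
raised to its cost. Let $\Phi$ be the sum of these monomials over a field $\mathbb{F}$ of characteristic
two and of sufficiently large polynomial size. The monomials are distinct. Hence the optimal cost is the
least exponent of $z$ in the coefficient of $\prod_\theta u_\theta^{m_\theta}$. By the Schwartz--Zippel
lemma, this exponent survives a random substitution of the $\xi$'s with high probability. Only boundedly
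many variables remain, all of polynomial degree. By interpolation it thus suffices to evaluate $\Phi$ at
a given point.

Let $G$ be the $(n'-\rho)\times n'$ matrix whose entry for single $v$ and location $p$ is $\xi_{vp}$ times
$z$ raised to the cost of this assignment. If $G$ does not have full row rank, then $\Phi=0$. Otherwise let
the rows of the $\rho\times n'$ matrix $K$ form a basis of the kernel of $G$. Complementary maximal minors
of $G$ and $K$ are proportional. So we can compute a scalar $g$ with $\det G[\overline{J}]=g\det K[J]$ for
all sets $J$ of $\rho$ columns.

In the commutative algebra $\mathbb{F}[e_1,\ldots,e_\rho]/(e_1^2,\ldots,e_\rho^2)$, set
$\eta_p=\sum_iK_{ip}e_i$. Then $\eta_p^2=0$, and $\prod_{p\in J}\eta_p=\det K[J]\,e_1\cdots e_\rho$ for
$|J|=\rho$. Let $w$ be the symmetric matrix with zero diagonal and with entries
$w_{pq}=\sum_\theta\xi_{\theta pq}u_\theta z^{c_\theta(p,q)}$. Define
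\[
\Psi=\sum_{\varphi}z^{\mathrm{cost}(\varphi)}\prod_{v\in R}\xi_{v\varphi(v)}\,\eta_{\varphi(v)},
\qquad
\Omega=\sum_{|U|=2m}\Pf\,w[U]\prod_{p\in U}\eta_p,
\]
where $\varphi$ runs over all maps from $R$ to the locations. The non-injective maps contribute zero, and
$\Phi$ equals $g$ times the coefficient of $e_1\cdots e_\rho$ in $\Psi\Omega$.

Every summand of $\Psi$ is a product of factors that belong to single vertices and arcs of $H[R]$. Dynamic
programming over a tree decomposition therefore computes $\Psi$ with $n^{O(1)}$ operations on elements of
degree at most $r$, each of which has $D$ coordinates. For a set $I$ of $2m$ rows, the minor summation
formula \cite{IW} states that
\[ \sum_{|U|=2m}\Pf\,w[U]\,\det K_I[U] ~=~ \Pf(K_IwK_I^T). \]
The left hand side is the coefficient of $\prod_{i\in I}e_i$ in $\Omega$. So $\Omega$ is obtained from
$\binom{\rho}{r}\le D$ Pfaffians, and we can evaluate $\Phi$. An optimal placement is recovered by setting
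the $\xi$'s to zero one at a time, whenever this preserves the optimal cost.
\qed

\begin{corollary}
\label{co:exact}
Assume the non-uniform ETH.
\begin{itemize}
\itemsep=0.0ex
\item[(i)] Suppose that for every fixed $c$ we have $m(H-Z)=O(\log k)$ for all $H\in\HH$ and $|Z|\le c$.
Then $\HH$ is well-solvable if and only if it is thin.
\item[(ii)] Suppose that $\HH$ is closed under induced subdigraphs. Then $\HH$ is well-solvable if and only
if every $H\in\HH$ has a set $Z$ of bounded size with $r(H-Z)=0$.
\end{itemize}
\end{corollary}
\proof
The best set $Z$ of bounded size can be found by enumeration. Hence the if parts follow from
Theorem~\ref{th:alg}, and the only if part of (i) is Theorem~\ref{th:main}. For (ii), take a maximal family
of $j$ disjoint connected triples in $H$. If $j>0$, they induce a pattern of $\HH$ with $3j$ vertices, for
which (\ref{eq:thin}) yields $3(j-c)\le c\log(3j)$. So $j$ is bounded, and the union of the triples serves
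as $Z$.
\qed

\bigskip
Statement (i) applies, for instance, to all classes of bounded degree without two-vertex components.
Statement (ii) is the weighted and directed counterpart of the theorem of Jansen \& Marx \cite{JM}.
Our last result shows that the assumption in (i) cannot simply be dropped. A related phenomenon for
delta-matroids appears in \cite{EKW2}.

\begin{proposition}
\label{pr:mixed}
Let $H^j$ be the undirected graph that consists of $j^2$ copies of $K_4$ and $2^{j^2}$ copies of $K_2$.
These patterns form a thin class, which under the non-uniform ETH is not well-solvable.
\end{proposition}
\proof
The class is thin with $Z=\emptyset$. For large $j$, take the grid problem of Lemma~\ref{le:source} with
$N=\lfloor j^3/12\rfloor$, and view the grid as a torus. Every pair in $O_{ab}$ gets a block of four
locations, one for each direction, and each of these locations gets a partner location. We permit the
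cells inside the blocks and the cells between a location and its partner. We also permit the cells between
two partners that face each other at neighboring grid points, provided that their pairs agree in the
relevant entry. This takes fewer than $k$ locations. We fill up to $k$ with isolated permitted edges.
The test $g_1$ forbids all other cells.

Under $g_1$, every $K_4$ occupies a block. Let $g_2$ be the number of arcs inside blocks minus $12j^2$;
then $g_2\ge0$. If $g_2=0$, all locations of the other blocks are matched to their partners, and the
partners of the blocks carrying a $K_4$ are matched among themselves. Neighboring grid points then have
equally many such blocks. So every grid point has exactly one, and these blocks solve the grid problem.
Conversely, every solution yields such a placement. Hence $H^j$ simulates $N$ clauses at cost
$k^{O(1)}=2^{O(j^2)}$, and Lemma~\ref{le:eth} applies.
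\qed

\section{Conclusion}
\label{sec:conclusion}
For 0-1 flows with spare locations and site costs, and under the non-uniform ETH, every well-solvable
pattern splits into boundedly many exceptional facilities, a linearizable part, a matching, and a part of
logarithmic size and bounded treewidth. This holds for all classes of patterns.

It remains to determine exactly when the last two parts can be combined. The simplest case that we cannot
decide consists of $\log k$ paths on three vertices together with a matching on the remaining vertices.

Lemmas~\ref{le:components} and~\ref{le:paths} need neither spare locations nor site costs, whereas
Theorem~\ref{th:tw} and Lemma~\ref{le:ports} use both. We would like to see a classification for the case
$n=k$ and for flow matrices with arbitrary entries. There the patterns have to be considered modulo the weak
sum matrices, for which the QAP is always linearizable; see \cite{CDW}.

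\end{document}
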